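# The false limits of variable metric methods on Karmarkar's potential function for the disc

Claude

*Autonomous unpublished manuscript*

**Abstract** Powell (1989) showed that Karmarkar's algorithm can converge to a wrong point when the constraints are all the tangents to the unit circle. We ask what happens if the two-variable potential function of this example is minimized instead by DFP, BFGS or another variable metric method with exact line searches. We determine the possible false limits, apart from a countable set of borderline points. Near the circle the iteration reduces to taking square roots of complex numbers of modulus one, and the outcome is decided by the sign of a logarithmic integral with respect to a Sturmian measure. The false limits fill infinitely many arcs, which have density one at the solution and extend to about $21.02^\circ$ from it. The same theory applies to the strongly convex function $\tau x_2-\sqrt{1-x_1^2-x_2^2}$, $\tau>0$. The methods minimize it for all initial data if and only if $\tau$ is at most an explicit number $\tau^*\approx5.390$. With the unit initial matrix, the proportion of starting points from which they fail tends to one as $\tau\to\infty$. For BFGS, failure from an open set of initial data persists under sufficiently accurate inexact line searches.

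## 1. Introduction

Let $\mathcal D$ be the open unit disc in $\mathcal R^2$ and let $\sigma(x)=\sqrt{1-x_1^2-x_2^2}$. Powell (1989) treats the minimization of $x_2$ over the closed disc as a linear programming problem with one constraint for each tangent. After integration over the constraints, Karmarkar's potential function becomes

$$F(x)=\log(1+x_2)-\log(1+\sigma(x)),\quad x\in\mathcal D, \tag{1.1}$$

which tends to $-\infty$ at the solution $(0,-1)$. Elsewhere on the circle $F$ is finite but its gradient is infinite, so exact line searches preserve feasibility automatically. Karmarkar's algorithm is thus a method of unconstrained minimization for $F$, and Powell proves that it can converge to a point of the circle that is not the solution. We call such a point a *false limit*.

Anyone who met $F$ without knowing its origin would probably try a variable metric method. It is therefore natural to ask whether these methods have false limits too, and where they are. We answer this question for $F$, and also for the tilted hemisphere

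$$G_\tau(x)=\tau x_2-\sigma(x),\quad x\in\mathcal D,\quad \tau>0. \tag{1.2}$$

This function has the same kind of singularity, but it is strongly convex and its minimizer is inside $\mathcal D$.

The answer is quite unlike the one for Karmarkar's algorithm. Powell's equation (6.26) shows that, close to the circle and at an angle $\psi$ from the solution, a Karmarkar iteration multiplies $\sigma$ by about $\tan\frac12\psi$. Hence the whole lower semicircle attracts. For variable metric methods the mean multiplier depends on a periodic orbit of the map $\omega\mapsto\omega^2$, and the orbit changes infinitely often as $\psi$ varies. The outermost arc of false limits comes from an orbit of period five.

The standard theory does not apply, because the level sets of our functions reach the circle. For smooth functions with compact level sets, convergence is proved under convexity assumptions by Powell (1971, 1976), and in two variables with exact line searches by Powell (2000). Guo and Lewis (2017) allow some nonsmoothness.

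The closest negative result that we know is due to Thompson (1977), one of whose examples has exact line searches and converges to a point where the gradient is infinite. Lewis and Overton (2008) give a polyhedral example of failure, and their analysis of the Euclidean norm in the plane rests, as ours does, on a half-angle recurrence. Mascarenhas (2004) and Dai (2013) construct smooth nonconvex examples. With inexact line searches, Xie (2026) obtains failures of BFGS on nonsmooth convex functions, and Liu, Wang, Wen, Zhang and Yuan (2026) obtain a failure of DFP on a uniformly convex function. These examples show that failure is possible. Our contribution is to locate the false limits of functions that were not designed to defeat the methods, and to find the exact parameter value at which global convergence is lost. The sequels to Powell's example that we know concern other matters, such as finitely many tangents (Powell, 1993) and affine scaling (Vanderbei, 1995).

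Section 2 specifies the calculation and shows that its iterates always converge. Section 3 reduces an iteration near the circle to a square root. The resulting exponent $\lambda$ is studied in Section 4, where we quote the only external theorem that we need. Section 5 contains the main results. Typical starting points and inexact line searches are treated in Section 6, and Section 7 discusses what remains open.

## 2. The calculation

Throughout, $f$ is either $F$ or $G_\tau$, and the solution $x^*$ is $(0,-1)$ or the minimizer of $G_\tau$ respectively. The initial data are a point $x^{(1)}\in\mathcal D$ and a symmetric positive definite matrix $H_1$. We write $g_k=\nabla f(x^{(k)})$. The $k$-th iteration obtains $x^{(k+1)}$ by minimizing $f$ from $x^{(k)}$ along $d_k=-H_kg_k$. It then chooses a symmetric positive definite $H_{k+1}$ that satisfies

$$H_{k+1}y_k=s_k,\quad\text{where}\quad s_k=x^{(k+1)}-x^{(k)},\quad y_k=g_{k+1}-g_k. \tag{2.1}$$

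The calculation stops if it reaches $x^*$. The exact line search gives $s_k^Ty_k>0$ and

$$y_k^Td_{k+1}=-s_k^Tg_{k+1}=0. \tag{2.2}$$

Thus the next search is along the chord through $x^{(k+1)}$ that is orthogonal to $y_k$. This well-known fact makes the iterates independent of the updating formula.

The gradients of both functions have the form

$$\nabla f(x)=a\,(x/\sigma+b\,e_2), \tag{2.3}$$

where $e_2=(0,1)$. For $F$ we have $a=1/(1+\sigma)$ and $b=(1+\sigma)/(1+x_2)$, and for $G_\tau$ we have $a=1$ and $b=\tau$. Both functions also satisfy

$$v^T\nabla^2f(x)\,v>0\quad\text{whenever}\quad v\ne0\ \text{ and }\ v^T\nabla f(x)=0. \tag{2.4}$$

Indeed, along a line we have $G_\tau''=-\sigma''>0$, while $F'=0$ implies $F''=-\sigma''/(1+\sigma)$.

The outward derivative of $f$ tends to $+\infty$ at the ends of a chord. Hence each chord contains exactly one stationary point of the restriction of $f$, and it is the minimizer. The exception is a chord that ends at $x^*$ when $f=F$. Then $F$ decreases to $-\infty$ along it, and we regard the search as reaching $x^*$.

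**Lemma 1** If the calculation does not stop, then $x^{(k)}$ converges either to $x^*$ or to a point of the unit circle.

**Proof** Let $f(x^{(k)})$ decrease to $f_\infty$. If $f_\infty=\inf f$, then $x^{(k)}\to x^*$. Otherwise all limit points belong to the set $\{x\in\bar{\mathcal D}\mid f(x)=f_\infty\}$. By (2.4) this set contains no line segment. Since $f$ is monotonic along each step, it follows that $s_k\to0$.

Suppose that a subsequence converges to $\hat x\in\mathcal D$. We have $\nabla f(\hat x)\neq0$, because otherwise $\hat x$ would minimize $f$ on every chord through it. We may assume that $s_k/\|s_k\|\to v$ and $d_{k+1}/\|d_{k+1}\|\to d$ on the subsequence. Then $v^T\nabla f(\hat x)=0$, and (2.2) gives $d^T\nabla^2f(\hat x)v=0$. By (2.4), $d$ is not parallel to $v$, so $d^T\nabla f(\hat x)\ne0$. Therefore infinitely many searches reduce $f$ by at least a fixed amount, which is impossible.

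All limit points are thus on the circle, where $f=f_\infty$ holds at no more than two points. The condition $s_k\to0$ allows only one of them to be a limit point. □

## 3. An iteration near the circle

We describe a chord by its half-length $R=\sin\rho$, where $0<\rho\le\frac12\pi$, and by the unit normal and tangent

$$n=(\sin\psi,\,-\cos\psi),\qquad t=(-\cos\psi,\,-\sin\psi). \tag{3.1}$$

Its points are

$$x=\cos\rho\;n+R\cos u\;t,\qquad \sigma(x)=R\sin u,\qquad 0<u<\pi, \tag{3.2}$$

and we call $u$ the *angle* of $x$ on the chord. Thus $\cot u=t^Tx/\sigma$.

Let the $k$-th search be along the chord $(\psi_k,R_k)$, and let $u_k$ and $\eta_k$ be the angles on it of $x^{(k)}$ and $x^{(k+1)}$. Writing $\sigma_k=\sigma(x^{(k)})$, we obtain from (2.3) and (3.2) the exact relations

$$\cot\eta_k=b(x^{(k+1)})\sin\psi_k,\qquad \frac{\sigma_{k+1}}{\sigma_k}=\frac{\sin\eta_k}{\sin u_k},\qquad \frac{R_{k+1}}{R_k}=\frac{\sin\eta_k}{\sin u_{k+1}}. \tag{3.3}$$

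Accordingly, we attach to each point $\bar x=(\sin\bar\psi,-\cos\bar\psi)\ne x^*$ of the circle the angle $\bar\eta\in(0,\pi)$ that satisfies $\cot\bar\eta=b(\bar x)\sin\bar\psi$. Explicitly,

$$\bar\eta=\tfrac12\bar\psi\quad(0<\bar\psi<2\pi)\ \text{ for }F,\qquad\quad \cot\bar\eta=\tau\sin\bar\psi\ \text{ for }G_\tau. \tag{3.4}$$

We now drop the iteration number. Let $x$ and $x_+$ be distinct points of a chord, with angles $u$ and $\eta$, let $y=\nabla f(x_+)-\nabla f(x)$, and put $m=\frac12(u+\eta)$. Let a second chord through $x_+$ have the normal $n_+=\cos\delta\;n+\sin\delta\;t$, so that $\psi_+=\psi-\delta$. Let $u_+$ be the angle of $x_+$ on it.

**Lemma 2** The following estimates are uniform for chords near $\bar x$, for $\eta$ in a compact subset of $(0,\pi)$, and for all $u\in(0,\pi)$. The vector $y$ is a nonzero multiple of

$$[\cos m+O(\varepsilon)]\;n+R\,[\cos(m-\eta)+O(\varepsilon)]\;t, \tag{3.5}$$

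with $\varepsilon=R$. Further, if $n_+$ is a multiple of a vector (3.5) for some $\varepsilon\in[R,1]$, then

$$u_+\equiv m+\tfrac12\pi+O(\varepsilon+\delta^2)\pmod\pi. \tag{3.6}$$

When $f=G_\tau$, $\rho<\frac12\pi$, $\cos m\neq0$ and $n_+$ is parallel to $y$, we have, for all $\tau$ and $\eta$,

$$\tan\delta=\tan\rho\;\frac{\cos(m-\eta)}{\cos m},\qquad |\cos(u_+-m)|\le\tfrac12\delta^2. \tag{3.7}$$

**Proof** Equation (3.2) gives

$$\frac{x_+}{\sigma_+}-\frac x\sigma=\mu\,[\cos\rho\cos m\;n+R\cos(m-\eta)\;t],\qquad \mu=\frac{2\sin(m-\eta)}{R\sin u\sin\eta}. \tag{3.8}$$

By (2.3), $y$ is $a_+$ times this vector plus the remainder $(a_+-a)\,x/\sigma+(a_+b_+-ab)\,e_2$. The coefficients $a$ and $b$ are smooth functions of $(x,\sigma)$ near $(\bar x,0)$. The distance between $(x,\sigma)$ and $(x_+,\sigma_+)$ is $2R\,|\sin(m-\eta)|\le|\mu|R^2\sin u$. The components of $x/\sigma$ along $n$ and $t$ are $\cos\rho/(R\sin u)$ and $\cot u$. Hence the components of the remainder are $O(|\mu|R)$ and $O(|\mu|R^2)$, which proves (3.5).

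Next write $\cos\delta=\ell A$ and $\sin\delta=\ell RB$, where $A$ and $B$ are the two brackets in (3.5). Since $t_+=-\sin\delta\;n+\cos\delta\;t$, we find

$$\cot u_+=\frac{t_+^Tx_+}{\sigma_+}=\ell\;\frac{A\cos\eta-B\cos\rho}{\sin\eta}=\ell\,[-\sin m+O(\varepsilon)].$$

Multiplication by $A\sin u_+$ yields

$$\cos m\cos u_++\cos\delta\,\sin m\sin u_+=O(\varepsilon), \tag{3.9}$$

which implies (3.6). For $G_\tau$ the remainder vanishes, so we can take $A=\cos\rho\cos m$ and $B=\cos(m-\eta)$. Then the right hand side of (3.9) is zero, and (3.7) follows. □

Whenever $R$ is small and $\tan\delta=O(R)$, we may take $\delta=O(R)$, because this choice gives $n_+^Tx_+>0$ as (3.2) requires.

The meaning of (3.6) becomes clear in the complex variables

$$z=e^{2i\bar\eta},\qquad \omega_k=e^{2i(\bar\eta-u_k)}, \tag{3.10}$$

which satisfy $|z-1|=2\sin\bar\eta$ and $|z-\omega_k|=2\sin u_k$. If we ignore the errors and replace $\eta_k$ by $\bar\eta$, then (3.6) says that $\omega_{k+1}=e^{i(\bar\eta+\pi-u_k)}$. In other words, $\omega_{k+1}$ is the square root of $\omega_k$ whose argument lies between $\bar\eta$ and $\bar\eta+\pi$.

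## 4. The exponent

In this section $\eta\in(0,\pi)$ is a parameter, $z=e^{2i\eta}$, and $\mathcal C_\eta$ is the closed semicircle $\{e^{i\phi}\mid\eta\le\phi\le\eta+\pi\}$. Its ends are the square roots of $z$. For $|\omega|=1$ and $\omega\ne z$, we let $h(\omega)$ be the square root of $\omega$ that is in $\mathcal C_\eta$. The map $h$ is injective, and it halves the length of every arc that avoids $z$.

We use the following known theorem (Bullett and Sentenac, 1994; Bousch, 2000). *Every closed semicircle carries exactly one probability measure that is invariant under $\omega\mapsto\omega^2$.* It is called a Sturmian measure. Letting $S_\eta$ be the one that is carried by $\mathcal C_\eta$, we define

$$\lambda(\eta)=\int\log\frac{|z-1|}{|z-\omega|}\;dS_\eta(\omega)\ \in\ (-\infty,+\infty]. \tag{4.1}$$

Equations (3.3) and (3.10) suggest that $\lambda$ is the mean change in $\log\sigma$ per iteration. Integrals of this type occur for a different purpose in Fan, Schmeling and Shen (2021). Complex conjugation shows that $\lambda(\pi-\eta)=\lambda(\eta)$.

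By a *cycle* we mean a periodic orbit of $\omega\mapsto\omega^2$. Its *window* is the open interval, possibly empty, of values $\eta\in(0,\pi)$ for which it lies in the interior of $\mathcal C_\eta$. Equivalently, the cycle lies in $\mathcal C_\eta$ and avoids $z$. It avoids $1$ too, because $1\notin\mathcal C_\eta$. On the window of the cycle $\{e^{2iv_j}\mid j=0,1,\ldots,q-1\}$, uniqueness makes $S_\eta$ the uniform measure on the cycle. Therefore

$$e^{-q\lambda(\eta)}=\prod_{j=0}^{q-1}p(v_j),\qquad p(v)=\frac{|\sin(v-\eta)|}{\sin\eta}=|\sin v\,\cot\eta-\cos v|. \tag{4.2}$$

Thus $\lambda$ is a strictly convex function of $\cot\eta$ on each window. It has at most two zeros there, and it is negative on a subinterval, which may be empty.

**Lemma 3** If $\eta$ belongs to no window, then $\lambda(\eta)=+\infty$.

**Proof** Write $S=S_\eta$. The conclusion is immediate if $z$ is an atom of $S$, so we assume that it is not. Invariance gives $S\{\omega^2\}\ge S\{\omega\}$. Hence repeated squaring of any atom would lead to a cycle of atoms, which would lie in $\mathcal C_\eta$ and avoid $z$. Therefore $S$ has no atoms. Invariance also gives $S(h(I))=S(I)$ for every arc $I$ that avoids $z$.

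We apply $h$ to the circle $N$ times, deleting $z$ whenever it occurs. The result is a union of at most $N$ disjoint arcs, each of length at most $2^{1-N}\pi$, whose total measure is one. One of them, $I$ say, has measure at least $1/N$. If none of $I,h(I),h^2(I),\ldots$ contained $z$, they would be arbitrarily short arcs of measure at least $1/N$, and $S$ would have an atom. So one of them contains $z$, which gives

$$S\{\omega : |\omega-z|\le2^{1-N}\pi\}\ge1/N,\qquad N=1,2,3,\ldots.$$

The sum over $N$ diverges, so $\int\log|z-\omega|\,dS=-\infty$. □

The most important windows are the following ones. For $q\ge2$ we put $\theta_q=\pi/(2^q-1)$. The values $v_j=2^j\theta_q$ define a cycle of period $q$, whose window is $\mathcal W_q=(\theta_q,2\theta_q)$.

When $q=5$, the product (4.2) vanishes at both ends of the window, and it exceeds $9$ at $\eta=\pi/24$. Hence the equation

$$\prod_{j=0}^4\Big|\sin\Big(\frac{2^j\pi}{31}-\eta\Big)\Big|=\sin^5\eta,\qquad \frac{\pi}{31}<\eta<\frac{2\pi}{31}, \tag{4.3}$$

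has exactly two roots $\eta_*<\eta^*$. We define $\tau^*=\cot\eta^*$. The approximate values are

$$\eta_*\approx5.84^\circ,\qquad\eta^*\approx10.51^\circ,\qquad\tau^*\approx5.390. \tag{4.4}$$

**Lemma 4** We have $\lambda<0$ on $(\eta_*,\eta^*)$ and $\lambda\ge0$ on $[\eta^*,\pi-\eta^*]$. Moreover, the proportion of the interval $(0,r)$ on which $\lambda<0$ tends to one as $r\to0$.

**Proof** Strict convexity settles the sign on $\mathcal W_5$. By symmetry, it remains to treat the windows $\mathcal W_q$ and the gaps $[2\theta_{q+1},\theta_q]$ for $q=2,3,4$.

On $\mathcal W_2$ the product (4.2) is $\frac14-\frac34\cot^2\eta<1$. On $\mathcal W_3$ we put $\alpha=\theta_3/\eta\in(\frac12,1)$. The product is then at most

$$(\eta/\sin\eta)^3\,(1-\alpha)(2\alpha-1)(4\alpha-1)\le1.11\times\tfrac18\times3<1.$$

The points of the cycle of $\mathcal W_4$ are the zeros of $\omega^4-\gamma\omega^3-2\omega^2-\bar\gamma\omega+1$, where $\gamma=\frac12(1+i\sqrt{15})$. On $\mathcal W_4$ the modulus of this polynomial at $z$ is $2\cos4\eta-\cos2\eta+\sqrt{15}\sin2\eta-2$. Since $|z-1|^4=6-8\cos2\eta+2\cos4\eta$, we obtain

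$$|z-1|^4-\prod_{j=0}^3|z-e^{2iv_j}|=8-7\cos2\eta-\sqrt{15}\,\sin2\eta\ \ge\ 0, \tag{4.5}$$

because $7^2+15=8^2$. Hence $\lambda\ge0$ on $\mathcal W_4$.

Now let $\eta\in[2\theta_{q+1},\theta_q]$, which means that $(2^q-1)\eta\le\pi\le(2^q-\frac12)\eta$. By Lemma 3 we may assume that $\eta$ is in the window of some cycle. In the coordinate $\omega=e^{2iV}$, $\eta<V<\eta+\pi$, the map $h$ is

$$V\mapsto\tfrac12V\quad\text{if }V>2\eta,\qquad\quad V\mapsto\tfrac12V+\pi\quad\text{if }V<2\eta. \tag{4.6}$$

We cut the cycle after each use of the second formula. Such a use produces a value $V\in(\pi+\frac12\eta,\pi+\eta)$, so $|V/\eta-2^q|<\frac12$. Because $p$ has period $\pi$, the factors in (4.2) from there to the next cut are $p(2^{-j}V)$, $j=1,2,\ldots,J$. Here $J$ is the least integer such that $2^{-J}V<\eta$, so it is $q$ or $q+1$. If $J=q+1$, then the last factor is less than one. Thus the product of these factors is at most

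$$\Big(\frac{\theta_q}{\sin\theta_q}\Big)^q\ \prod_{j=1}^q\big(2^{q-j}-1+2^{-j-1}\big).$$

For $q=2,3,4$ this number is less than $0.23$, $0.26$ and $0.78$ respectively. Hence $\lambda>0$ on the three gaps.

Finally, fix a small $\alpha>0$ and let $(1+\alpha)\theta_q\le\eta\le(2-\alpha)\theta_q$. All the differences $|2^j\theta_q-\eta|$ in (4.2) are at most $\frac12\pi$, so

$$e^{-q\lambda(\eta)}\ge\Big(\frac2\pi\Big)^q\,\frac{\alpha^2}4\ \prod_{j=2}^{q-1}(2^{j-1}-1),$$

which exceeds one for large $q$. Since $\alpha$ is arbitrary and $2\theta_{q+1}/\theta_q\to1$, the last assertion follows. □

## 5. The false limits

We return to the actual calculation. In the next two theorems, $\bar x\ne x^*$ is a point of the circle and $\bar\eta$ is its angle (3.4).

**Theorem 5** If $x^{(k)}\to\bar x$, then $\lambda(\bar\eta)\le0$ and $\sigma_k^{1/k}\to e^{\lambda(\bar\eta)}$. Moreover, $\eta_k\to\bar\eta$, and $\lambda(\eta_k)<0$ for infinitely many $k$.

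**Proof** By (3.3) the numbers $\cot\eta_k$ are bounded, so $R_k=\sigma_{k+1}/\sin\eta_k\to0$. Hence $n_k\to\bar x$, $\delta_k\to0$ and $\eta_k\to\bar\eta$. In the notation (3.10), Lemma 2 gives

$$\omega_{k+1}-h(\omega_k)\to0. \tag{5.1}$$

This holds however close $\omega_k$ comes to the discontinuity of $h$, because the lemma is uniform in $u$.

It follows that $\omega_{k+1}^2-\omega_k\to0$ and that $\omega_k$ approaches $\mathcal C_{\bar\eta}$. Consider the measures that give mass $1/N$ to each of $\omega_1,\ldots,\omega_N$. Every weak limit of them is invariant under squaring and is carried by $\mathcal C_{\bar\eta}$, so they converge to $S_{\bar\eta}$. Now (3.3) provides

$$\log\sigma_{N+1}-\log\sigma_1=\sum_{k=1}^N\big[\log(2\sin\eta_k)-\log|z-\omega_k|\big]. \tag{5.2}$$

The function $-\log|z-\omega|$ is lower semicontinuous and bounded below. Therefore

$$0\ge\liminf_{N\to\infty}N^{-1}\log\sigma_{N+1}\ge\lambda(\bar\eta).$$

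By Lemma 3, $\bar\eta$ is in the window of a cycle, of period $q$ say. The convergence of the measures shows that $\omega_k$ comes arbitrarily close to this cycle for arbitrarily large $k$. Near the cycle $h$ halves angular distances. Hence (5.1) implies $\omega_k-e^{2iv_k}\to0$, where $e^{2iv_k}$ runs round the cycle and $2v_{k+1}\equiv v_k\pmod\pi$. Equation (5.2) now gives the limit of $\sigma_k^{1/k}$.

For the last assertion we show that the errors are summable. Since the cycle avoids $z$ and $1$, the angles $u_k$ eventually stay away from $0$, $\pi$ and $\bar\eta$. Integration of (2.3) along the chord gives

$$f(x^{(k)})-f(x^{(k+1)})=R_k\Big[a(\bar x)\,\frac{1-\cos(u_k-\bar\eta)}{\sin\bar\eta}+o(1)\Big].$$

As $f(\bar x)$ is finite, we deduce that $\sum R_k<\infty$.

By (3.6), $\cos m_k$ stays away from zero, because $u_{k+1}$ stays away from $0$ and $\pi$. So (3.5) gives $\delta_k=O(R_k)$, and then (3.3) gives $\eta_{k+1}-\eta_k=O(R_k+R_{k+1})$. Define $\xi_k\to0$ by $\xi_k\equiv\eta_k-u_k-v_k\pmod\pi$. Doubling (3.6) yields $2\xi_{k+1}=\xi_k+O(R_k+R_{k+1})$, so $\sum|\xi_k|<\infty$.

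For large $k$, $\eta_k$ is in the same window as $\bar\eta$. Therefore (3.3) and (4.2) imply

$$\log\frac{\sigma_{k+q}}{\sigma_k}=q\,\lambda(\eta_k)+O\Big(\sum_{j=k}^{k+q}(R_j+|\xi_j|)\Big).$$

If $\lambda(\eta_k)\ge0$ held for all large $k$, then $\log\sigma_k$ would be bounded below on an arithmetic progression, which contradicts $\sigma_k\to0$. □

**Theorem 6** If $\lambda(\bar\eta)<0$, then $x^{(k)}\to\bar x$ for some initial data. Further, for every neighbourhood of $\bar x$, there is a nonempty open set of initial data $(x^{(1)},H_1)$ that give convergence to a point of the circle in that neighbourhood.

**Proof** Write $\lambda=\lambda(\bar\eta)$. By Lemma 3 and (3.10) there is a periodic sequence $u_k^*\in(0,\pi)\setminus\{\bar\eta\}$ that satisfies

$$u_{k+1}^*\equiv\tfrac12(u_k^*+\bar\eta)+\tfrac12\pi\pmod\pi.$$

The geometric mean of $\sin\bar\eta/\sin u_k^*$ over a period is $e^\lambda$.

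We fix $\alpha>0$ so small that two conditions hold whenever $u$, $\eta$ and $u_+$ are within $\alpha$ of $u_k^*$, $\bar\eta$ and $u_{k+1}^*$. The first is that $\sin u$, $\sin\eta$, $|u-\eta|$ and $|\cos m|$ are bounded away from zero. The second is that

$$\sin\eta/\sin u_+\le e^{-\lambda/2}\,\sin\bar\eta/\sin u_{k+1}^*. \tag{5.3}$$

Let $r>0$ be small, and suppose that

$$|\psi_j-\bar\psi|\le r,\qquad R_j\le r,\qquad|u_j-u_j^*|\le\alpha,\qquad j=1,2,\ldots,k. \tag{5.4}$$

Then $\eta_j=\bar\eta+O(r)$. Lemma 2 gives $\delta_j=O(R_j)$ and

$$|u_{k+1}-u_{k+1}^*|\le\tfrac12\alpha+O(r)\le\alpha.$$

It follows from (3.3) and (5.3) that

$$R_{k+1}\le KR_1e^{k\lambda/2},\qquad|\psi_{k+1}-\psi_1|\le\sum_{j=1}^k|\delta_j|\le KR_1, \tag{5.5}$$

where $K\ge1$ is independent of $k$ and $r$. By induction, (5.4) holds for all $k$ provided that

$$|\psi_1-\bar\psi|\le\tfrac12r,\qquad KR_1<\tfrac12r,\qquad|u_1-u_1^*|\le\alpha. \tag{5.6}$$

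In this case $R_k\to0$ and $\psi_k$ tends to a limit $\psi_\infty$, so the iterates converge to a point of the circle near $\bar x$.

Since $u_1\ne\eta_1$, the derivative of $f$ along the first chord is nonzero at $x^{(1)}$. Hence this chord is the first search line for a suitable $H_1$. The strict forms of (5.6) therefore define a nonempty open set of initial data.

Finally, fix $R_1$ and $u_1$, and let $\psi_1$ vary over the interval in (5.6). Each $\psi_k$ is continuous in $\psi_1$, and the convergence is uniform by (5.5), so $\psi_\infty$ is continuous. At the two ends of the interval, $\psi_\infty-\bar\psi$ has opposite signs. Thus some $\psi_1$ gives $\psi_\infty=\bar\psi$. □

We can now answer the question of Section 1.

**Theorem 7** Let $f=F$, let the line searches be exact, and let $\bar x$ be a point of the circle at angular distance $\psi\in(0,\pi]$ from the solution. Then $\bar x$ is a false limit for some initial data if $\lambda(\frac12\psi)<0$, and for no initial data if $\lambda(\frac12\psi)>0$. Only countably many points satisfy neither condition. In particular:

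(a) there is no false limit with $\psi>2\eta^*\approx21.02^\circ$;

(b) every point with $2\eta_*<\psi<2\eta^*$ is a false limit, where $2\eta_*\approx11.68^\circ$;

(c) the false limits have density one at the solution, with respect to arc length, but points that are not false limits also accumulate there.

**Proof** The criterion follows from (3.4) and Theorems 5 and 6. The zeros of $\lambda$ are countable, because they lie in windows and each window has at most two. In case (a), convergence to $\bar x$ would put $\eta_k$ in $[\eta^*,\pi-\eta^*]$ for all large $k$, and then Lemma 4 would contradict the last part of Theorem 5. Statement (b) and the first half of (c) follow from Lemma 4. The second half of (c) holds because $\lambda(\theta_q)=+\infty$ for every $q$. □

For $F$ the number $z$ is $e^{i\bar\psi}$, which is the point $\bar x$ itself when the solution is labelled $1$. The criterion thus has a geometric meaning. A point is a false limit if it is nearer to the solution than it is, in geometric mean, to the points of its cycle.

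**Theorem 8** Let $f=G_\tau$ and let the line searches be exact. The calculation reaches or converges to the minimizer for all initial data if and only if $\tau\le\tau^*$. When $\tau>\tau^*$, it converges to a point of the circle for a nonempty open set of initial data.

**Proof** If $\tau\le\tau^*$, then (3.3) gives $|\cot\eta_k|\le\tau^*$. So $\lambda(\eta_k)\ge0$ for every $k$, by Lemma 4. Theorem 5 excludes a limit on the circle, and Lemma 1 gives the result. If $\tau>\tau^*$, we choose $\bar\psi$ such that $\tau^*<\tau\sin\bar\psi<\cot\eta_*$, and we apply Theorem 6. □

## 6. Typical starting points and inexact line searches

The initial data of Theorem 6 are special, since the first chord is short. The next theorem shows that, when the tilt is large, failure is the usual outcome of the usual initialization.

**Theorem 9** Let $f=G_\tau$, let $H_1=I$, and let the line searches be exact. The area of the set of starting points that give convergence to a point of the circle tends to the area of $\mathcal D$ as $\tau\to\infty$.

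**Proof** By symmetry it suffices to consider starting points $x$ in an arbitrary compact subset $\mathcal K$ of the half-disc $\{x\in\mathcal D\mid x_1>0\}$. We also fix a small $\alpha>0$. All estimates are uniform on $\mathcal K$ as $\tau\to\infty$, and $c$ and $K$ denote positive constants that depend only on $\mathcal K$ and $\alpha$.

We begin with the first iteration. Since $g_1=\tau e_2+O(1)$, the first search is almost vertically downwards. By (3.3) it gives $\sigma_2=O(1/\tau)$, and $x^{(2)}$ tends to $x^\circ=(x_1,-\sqrt{1-x_1^2})$. The vector $y_1$ is parallel to $x^{(2)}-(\sigma_2/\sigma_1)\,x$. Hence $n_2\to x^\circ$, and the equation $t_2^Ty_1=0$ gives $\cot u_2=t_2^Tx/\sigma(x)$. Thus $u_2$ tends to an analytic function $u^\circ(x)\in(0,\pi)$. Writing $\eta=\eta_2$, we have

$$\eta=\frac{1+o(1)}{\tau x_1},\qquad R_2=O(\eta).$$

Put $V_k=\pi-u_k+\eta$. We call $x$ *good* if both $\log_2(V_2/\eta)$ and $\log_2(\pi/\eta)$ are at distance at least $\alpha$ from the integers. Apart from the term $\log_2\tau$ and errors $o(1)$, these two numbers are $\log_2[x_1(\pi-u^\circ(x))]$ and $\log_2(\pi x_1)$. Both are analytic on the half-disc, and they are not constant because they tend to $-\infty$ as $x_1\to0$. So their distributions modulo one, with respect to area, have no atoms. Therefore, for all large $\tau$, the points of $\mathcal K$ that are not good have area at most a quantity that tends to zero with $\alpha$. It remains to prove failure from good points when $\tau$ is large.

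Let $V_2^*=V_2$, and let $V_3^*,V_4^*,\ldots$ be generated by (4.6). Every $V_k^*$ has the form $2^{-j}V_2$ or $2^{-j}(\pi+\theta)$, where $0<\theta<\eta$. Hence $\log_2(V_k^*/\eta)$ is at distance at least $\frac12\alpha$ from the integers, which gives

$$|\sin(\tfrac12V_k^*-\eta)|\ge cV_k^*\ge c\eta. \tag{6.1}$$

The sequence $V_k^*$ consists of runs, each of which starts above a positive constant and is halved repeatedly while it remains above $\eta$. The geometric mean of any initial part of a run equals the geometric mean of the first and last terms of that part. Consequently

$$V_2^*V_3^*\cdots V_k^*\ge(c\eta)^{(k-1)/2}. \tag{6.2}$$

We prove by induction that

$$|V_k-V_k^*|\le\eta^{3/2},\qquad|\eta_k-\eta|\le\eta^{7/4},\qquad R_k\le R_2,\qquad k\ge2. \tag{6.3}$$

Suppose that these bounds hold up to the index $k$. We have

$$m_k=\tfrac12\pi-(\tfrac12V_k-\eta)+\tfrac12(\eta_k-\eta).$$

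Hence $|\cos m_k|\ge\frac12cV_k^*$ by (6.1), while $|\cos(m_k-\eta_k)|\le V_k^*$. Then (3.7) gives $\delta_k=O(R_k)=O(\eta)$ and

$$V_{k+1}\equiv\tfrac12V_k-\tfrac12(\eta_k-\eta)+O(\eta^2)\pmod\pi.$$

By (6.1), $V_{k+1}^*$ is at distance at least $c\eta$ from the ends of $(\eta,\eta+\pi)$. So the first bound in (6.3) holds for $k+1$, and $\sin u_{k+1}\ge\frac12cV_k^*$. Thus (3.3) gives $R_{k+1}/R_k=O(\eta/V_k^*)$, and (6.2) yields

$$R_{k+1}\le R_2\,(K\eta)^{(k-1)/2}. \tag{6.4}$$

This proves the third bound. It also gives $\psi_{k+1}-\psi_2=O(\eta)$, so the equation $\cot\eta_{k+1}=\tau\sin\psi_{k+1}$ implies $\eta_{k+1}-\eta=O(\eta^2)$. The induction is complete. By (6.4), $R_k\to0$ and $\sum|\delta_k|<\infty$, so the iterates converge to a point of the circle. □

When line searches are inexact, equation (2.2) is lost and the updating formula matters. We treat the BFGS formula

$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}. \tag{6.5}$$

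**Theorem 10** Let $f$ be $F$ or $G_\tau$, let $\bar x\neq x^*$ be a point of the circle with $\lambda(\bar\eta)<0$, and let a neighbourhood of $\bar x$ be given. There exist $\kappa\in(0,1)$ and a nonempty open set of initial data with the following property. For every choice of step-lengths such that $x^{(k+1)}\in\mathcal D$ and

$$|s_k^Tg_{k+1}|\le\kappa\,|s_k^Tg_k|,\qquad k=1,2,3,\ldots, \tag{6.6}$$

the BFGS iterates converge to a point of the circle in the given neighbourhood.

**Proof** We repeat the induction of Theorem 6, where $\eta_k$ is now the angle of the accepted point. We add to (5.4) the hypothesis

$$n_j^TH_jn_j\ge\beta R_j^3, \tag{6.7}$$

the constant $\beta\in(0,1)$ being specified below. Dropping the index $k$, we see that (6.6) and (5.4) give $t^Tg_+=O(\kappa)$ and $\eta=\bar\eta+O(r+\kappa)$.

The first factor in (6.5) annihilates $t$. Hence

$$H_+=(n^THn)\,ww^T+\frac{ss^T}{s^Ty},\qquad w=n-\frac{n^Ty}{t^Ty}\;t. \tag{6.8}$$

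By (3.5) we have $n^Ty/t^Ty=O(1/R)$, and by (2.3) $n^Tg_+$ is at least a positive multiple of $1/R$. So, for small $\kappa$, $w^Tg_+$ is also at least a positive multiple of $1/R$. Further, $|s^Tg_+|/s^Ty\le\kappa/(1-\kappa)$ and $\|s\|\le2R$. It follows from (6.7) and (6.8) that $H_+g_+$ is parallel to $w+\theta t$, where $\theta=O(\kappa/(\beta R))$.

The normal of the next chord therefore has the form (3.5) with $\varepsilon=R+\kappa/\beta$. If $r$ and $\kappa/\beta$ are small enough, then Lemma 2 supplies the estimates that led to (5.5).

To recover (6.7), we note that $|\cos m|$, $\cos(m-\eta)$, $|u-\eta|$ and $\sin u_+$ are bounded away from zero. Hence $|\sin\delta|\ge cR$, $\|s\|\ge cR$, $s^Ty\le KR$ and $R_+\le KR$. These constants depend on the fixed number $\alpha$ of Theorem 6, but not on $\beta$, $r$ or $\kappa$. Thus (6.8) gives

$$n_+^TH_+n_+\ge\frac{\|s\|^2\sin^2\delta}{s^Ty}\ge\frac{c^4}{K^4}\,R_+^3.$$

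We choose $\beta\le c^4/K^4$ first, and then $r$ and $\kappa$. Finally, multiplying $H_1$ by a large number does not alter the first chord, and it makes (6.7) strict for $j=1$. □

## 7. Discussion

Variable metric methods remove most of the attracting semicircle of Karmarkar's algorithm, but the false limits that survive surround the solution. The extent of the improvement depends on a coincidence. Equality occurs in (4.5) when $\sin\eta=\frac14$, so the cycle of period four is exactly neutral at one point. If the left hand side of (4.5) had been slightly negative there, then the threshold of Theorem 8 would have been near $\sqrt{15}\approx3.87$. The last assertion of Theorem 5 is needed to exclude this neutral point, and also to settle the case $\tau=\tau^*$.

The failure has a simple cure. Suppose that the line searches are exact and that infinitely many of them use the steepest descent direction. Near a point $\bar x\ne x^*$ of the circle, this direction tends to $-\bar x$, along which $f$ falls strictly below $f(\bar x)$. Hence convergence to $\bar x$ is impossible. It is the conjugacy condition (2.2) that keeps the search directions almost parallel to the boundary.

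Theorem 10 also bears on the hypotheses of the convex theory. The function $G_\tau$ is analytic and strongly convex on a bounded open convex set, and it attains its minimum there. Steps that satisfy both (6.6) and a sufficient decrease condition always exist. Therefore, when the theorem of Powell (1976) is stated for a function on an open convex set, as in Guo and Lewis (2017, Theorem 3.1), the bounded level set has to be understood as a compact subset of that set.

Several questions remain. We have not decided all the borderline points $\lambda=0$ of Theorem 7, nor listed the windows on which $\lambda$ takes negative values. We have no analogue of Theorem 9 for $F$. Theorem 10 covers neither the loose line searches that are common in practice nor the DFP formula. Finally, it would be interesting to know whether, with $n$ tangents instead of a continuum, the arcs of Theorem 7 force a number of iterations proportional to $n$, as Powell (1993) proved for Karmarkar's algorithm.
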